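# Sharp Bounds for the Difference-of-Convex Approximation of Linearly Bi-Parameterized Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the first-stage decision of a two-stage stochastic program enters both the cost and the right-hand side of the second stage, the recourse function is the diagonal of a convex-concave function. Regularization methods replace it by a difference-of-convex (dc) function whose convex parts have Lipschitz constants of order $1/\varepsilon$ at accuracy $\varepsilon$. This paper determines the best possible order on the Euclidean unit ball of $\mathbb R^n$, assuming that the convex-concave function is 1-Lipschitz in each argument. For every $n$ and every $\varepsilon$ below an absolute constant, the worst case is $\Theta\big(n\log(1+\frac1{n\varepsilon})\big)$, and this order is attained by linear recourse programs that depend on $n$ and $\varepsilon$. Thus the order $1/\varepsilon$ cannot be improved when $n\ge1/\varepsilon$, whereas in fixed dimension it can be lowered to $\log(1/\varepsilon)$ and no further. The upper bound is an existence result and does not come with an efficient algorithm.

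**Key words.** two-stage stochastic programming, difference-of-convex, implicit convexity-concavity, lower bounds

**AMS subject classifications.** 90C15, 90C26, 26B25

## 1. Introduction

The recourse function of a classical two-stage stochastic program is convex. This property is lost once the first-stage decision, a price for instance, also enters the second-stage cost. Liu, Cui, Pang, and Sen [10] studied such *linearly bi-parameterized* programs. They observed that the recourse function is the diagonal of a convex-concave function, and they showed that its Tikhonov regularization with parameter $\alpha$ has an explicit difference-of-convex (dc) decomposition. For linear recourse, their bound on the Lipschitz constants of the two convex parts is of order $1/\alpha$. The square of this quantity appears in their condition on the sample sizes.

This raises the question of whether the blow-up belongs to the regularization or to the recourse function itself. An arbitrary Lipschitz function already has a dc approximation of the same quality, namely its Moreau envelope, so one may hope that convexity-concavity permits something better. We answer the question up to absolute constants, for Lipschitz convex-concave functions on a Euclidean ball. In the worst case the structure gives no saving when the dimension exceeds the reciprocal of the accuracy. In fixed dimension it gives an exponential saving.

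## 2. The setting and literature review

Let $\|\bullet\|$ be the Euclidean norm and $\mathbb B$ the closed unit ball of $\mathbb R^n$. For a fixed scenario, the recourse function of [10] is $\psi(x)=\bar\psi(x,x)$, where

$$
\bar\psi(x,z)\triangleq\min_y\Big\{(f+Gz)^\top y+\tfrac12y^\top Qy\ \Big|\ Ax+Dy\ge b\Big\}\tag{2.1}
$$

and $Q$ is positive semidefinite. We work under the following normalization.

**(L)** *The function $\bar\psi$ is finite on $\mathbb B\times\mathbb B$, convex in its first argument, concave in its second, and 1-Lipschitz in each.*

Let $\mathcal I_n$ be the class of diagonals $\psi(x)=\bar\psi(x,x)$ of all functions satisfying (L), whether or not they have the form (2.1). This class is closed under expectations. Let $\mathcal R_n\subseteq\mathcal I_n$ be the subclass in which $\bar\psi$ is given by (2.1) with $Q=0$. The quantity of interest is

$$
\operatorname{dc}_\varepsilon(\psi)\triangleq\inf\big\{\operatorname{Lip}(\psi_2)\ \big|\ \psi_1,\psi_2\text{ convex on }\mathbb B,\ \ |\psi-(\psi_1-\psi_2)|\le\varepsilon\text{ on }\mathbb B\big\}.
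$$

It matters little which convex part is measured. If $\operatorname{Lip}(\psi_1)=\Lambda$, then $\inf_{z\in\mathbb B}\{\psi_2(z)+(\Lambda+2)\|\bullet-z\|\}$ is convex, is $(\Lambda+2)$-Lipschitz, and lies between $\psi_1-\psi-\varepsilon$ and $\psi_2$. It can therefore replace $\psi_2$, and every admissible pair satisfies

$$
\operatorname{Lip}(\psi_1)\ge\operatorname{dc}_\varepsilon(\psi)-2.\tag{2.2}
$$

**Theorem 2.1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that for all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$
c\,n\log\Big(1+\frac1{n\varepsilon}\Big)\le\sup_{\psi\in\mathcal R_n}\operatorname{dc}_\varepsilon(\psi)\le\sup_{\psi\in\mathcal I_n}\operatorname{dc}_\varepsilon(\psi)\le C\,n\log\Big(1+\frac1{n\varepsilon}\Big).
$$

Nouiehed, Pang, and Razaviyayn [12] proved that the recourse function of each fixed program (2.1) is dc. Theorem 2.1 concerns bounds that hold uniformly over programs, and its extremal programs vary with $n$ and $\varepsilon$. Diagonals of convex-concave functions are called *implicitly convex-concave* in the monograph [4]. For these functions, Li and Cui [9] introduced a partial Moreau envelope, which gives $\operatorname{dc}_\varepsilon=O(1/\varepsilon)$. We know of no better upper bound in the literature, and of no lower bound for recourse functions. Other measures of the quality of a dc decomposition are studied for smooth functions in [1, 13].

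For general Lipschitz functions, a sawtooth shows that the order $1/\varepsilon$ is needed even when $n=1$. Cepedello Boiso [3] used dyadic trees to obstruct the dc approximation of Lipschitz functions on Banach spaces; see also [5], and [6] for the role of martingales. We borrow this method of testing a convex function along a tree. The difficulty here is that the values of a recourse function on a tree cannot be prescribed freely.

The contributions of the paper are the two halves of Theorem 2.1. Section 3 proves the upper bound, using convex potentials obtained from a variational inequality. Section 4 turns suitable martingales into recourse programs and gives an explicit example of polynomial size. Section 5 constructs a martingale that yields the sharp lower bound; the resulting programs have exponential size. Section 6 applies the theorem to the regularization of [10].

## 3. Implicit convexity-concavity and the upper bound

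Fix $\psi\in\mathcal I_n$ and $\varepsilon\in(0,1]$. The formula

$$
\min_{x'\in\mathbb B}\max_{z'\in\mathbb B}\big[\bar\psi(x',z')+\|x-x'\|-\|z-z'\|\big]
$$

extends $\bar\psi$ to $\mathbb R^n\times\mathbb R^n$. The extension is 1-Lipschitz in each argument and convex in $x$. It is concave in $z$ because the minimum and maximum can be interchanged. Mollification preserves these properties. We may therefore assume that $\bar\psi$ is smooth on $\mathbb R^n\times\mathbb R^n$, provided that we approximate its diagonal within $\varepsilon/2$.

### 3.1. A trapezoid estimate

Put $u(x)\triangleq\nabla_1\bar\psi(x,x)$, $v(x)\triangleq-\nabla_2\bar\psi(x,x)$, and $m\triangleq u+v$. Then $\nabla\psi=u-v$ and $\|m\|\le2$. Convexity and concavity give

$$
\psi(x)+u(x)^\top(z-x)\le\bar\psi(z,x)\le\psi(z)+v(z)^\top(z-x).
$$

Combining this with the same inequalities for $x$ and $z$ interchanged, we obtain

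$$
\Big|\psi(z)-\psi(x)-\tfrac12\big(\nabla\psi(x)+\nabla\psi(z)\big)^\top(z-x)\Big|\le\tfrac12\big(m(z)-m(x)\big)^\top(z-x).\tag{3.1}
$$

In particular $m$ is monotone, as is classical [14].

**Lemma 3.1.** *Let $e$ be a unit vector and $h(s)\triangleq s\,e^\top(m(x+se)-m(x))$. Then $0\le h(s)\le4s$ for $s\ge0$, and for $t>0$,*

$$
\big|\psi(x+te)-\psi(x)-t\nabla\psi(x)^\top e\big|\le t^2\int_t^\infty\frac{h(s)}{s^3}\,ds.
$$

*Proof.* Let $\phi(t)$ be the expression inside the absolute value. Inequality (3.1) says that $|s\phi'(s)-2\phi(s)|\le h(s)$, that is, $|(\phi(s)/s^2)'|\le h(s)/s^3$. Since $\psi$ is Lipschitz, $\phi(s)/s^2\to0$ as $s\to\infty$. Integration gives the claim. $\square$

### 3.2. A family of convex potentials

Let $Y\triangleq2\mathbb B$.

**Lemma 3.2.** *There is a Lipschitz convex function $U$ on $Y$ with the following property. If $\eta>0$ and $w$ is a 3-Lipschitz convex function on $Y$ with Lipschitz gradient, then*

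$$
\int_Ye^{(w-U)/\eta}\operatorname{div}(m\circ\nabla w)\,dy\le n\int_Ye^{(w-U)/\eta}\,dy.\tag{3.2}
$$

*Proof.* Let $\mathcal K\subset L^2(Y;\mathbb R^n)$ be the convex set of gradients of 3-Lipschitz convex functions on $Y$. It is compact, by the Arzelà–Ascoli theorem and the fact that uniform convergence of convex functions implies almost everywhere convergence of their gradients. By Schauder's theorem, the continuous map that sends $g\in\mathcal K$ to the projection of $y\mapsto g(y)-m(g(y))+y$ onto $\mathcal K$ has a fixed point $\nabla U$. Thus

$$
\int_Y(m(\nabla U)-y)^\top(\nabla V-\nabla U)\,dy\ge0\quad\text{for all }\nabla V\in\mathcal K.
$$

Let $\rho\triangleq e^{(w-U)/\eta}$. For $t>0$, the function $V=\eta\log(e^{U/\eta}+te^{w/\eta})$ is convex and 3-Lipschitz, and

$$
\nabla V-\nabla U=\frac{t\rho}{1+t\rho}(\nabla w-\nabla U).
$$

Dividing by $t$ and letting $t\downarrow0$ gives $\int_Y\rho\,(m(\nabla U)-y)^\top(\nabla w-\nabla U)\,dy\ge0$. By monotonicity we may replace $m(\nabla U)$ by $m(\nabla w)$. Since $\rho(\nabla w-\nabla U)=\eta\nabla\rho$, the divergence theorem yields

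$$
0\le\int_{\partial Y}\rho\,(m(\nabla w)-y)^\top\frac y2\,dS-\int_Y\rho\,\big[\operatorname{div}(m\circ\nabla w)-n\big]\,dy.
$$

The boundary integrand is nonpositive because $\|m\|\le2=\|y\|$ there. $\square$

For $\eta>0$ define

$$
\Gamma_\eta(x)\triangleq\eta\log\int_Ye^{(x^\top y-U(y))/\eta}\,dy,\qquad
\Delta_\eta(z,x)\triangleq\Gamma_\eta(z)-\Gamma_\eta(x)-\nabla\Gamma_\eta(x)^\top(z-x).
$$

The function $\Gamma_\eta$ is smooth, convex, and 2-Lipschitz. The next lemma shows that it is curved in every direction along which $m$ increases substantially. We use the inequality $\mathbf E X^3\le2(\mathbf EX^2)^{3/2}$, proved by Bubeck and Eldan for every centered log-concave real random variable $X$ [2, Lemma 2].

**Lemma 3.3.** *Let $x\in\mathbb B$, $\|d\|\le2$, and $d^\top(m(x+d)-m(x))>16n\eta$. Then*

$$
\Delta_\eta(x+td,x)\ge\frac\eta{12}\min(1,t^2)\quad\text{for all }t\ge0.
$$

*Proof.* Give $Y$ the log-concave probability density proportional to $e^{(x^\top y-U(y))/\eta}$. Its mean is $\nabla\Gamma_\eta(x)$. The variable $W(y)\triangleq d^\top(y-\nabla\Gamma_\eta(x))/\eta$ is centered and log-concave; let $\sigma^2$ be its variance. We have $\Delta_\eta(x+td,x)=\eta\Lambda(t)$, where $\Lambda(t)\triangleq\log\mathbf Ee^{tW}$.

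The cited inequality, applied to the exponential tilts of $\pm W$, gives $|\Lambda'''|\le2(\Lambda'')^{3/2}$. Hence $(\Lambda'')^{-1/2}$ is 1-Lipschitz. Integrating twice, we get

$$
t\sigma-\log(1+t\sigma)\le\Lambda(t)\le-t\sigma-\log(1-t\sigma),\tag{3.3}
$$

where the upper bound requires $t\sigma<1$. The function $s-\log(1+s)$ increases on $[0,\infty)$ and is at least $s^2/3$ on $[0,1/2]$. So it suffices to prove that $\sigma>1/2$.

Suppose that $\sigma\le1/2$. Then $\mathbb P(|W|\le1)\ge3/4$, and (3.3) gives $\mathbf Ee^W\le5/4$. Let $\chi$ be the $C^1$ function that vanishes on $(-\infty,0]$ and has $\chi''=\mathbf 1_{[0,1]}$. Then $0\le\chi'\le1$ and $1\le e^{\chi(s)}\le1+e^s$. Put $\gamma(s)\triangleq d^\top m(x+sd)$, so that $\gamma'\ge0$. For $a\in\mathbb R$, the function $w(y)=x^\top y+\eta\chi(W(y)-a)$ is admissible in Lemma 3.2, and almost everywhere

$$
\operatorname{div}(m\circ\nabla w)=\eta^{-1}\mathbf 1_{[0,1]}(W-a)\,\gamma'(W-a).
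$$

Thus (3.2) implies

$$
\mathbf E\big[\mathbf 1_{[0,1]}(W-a)\,\gamma'(W-a)\big]\le n\eta\big(1+\tfrac54e^{-a}\big).
$$

Integrate over $a\in[-2,1]$. When $|W|\le1$, the values $W-a$ cover $[0,1]$. Hence $\frac34(\gamma(1)-\gamma(0))\le12n\eta$, contrary to the hypothesis. $\square$

### 3.3. Proof of the upper bound in Theorem 2.1

Put $h_j\triangleq2^j\varepsilon$ and $\eta_j\triangleq h_j/(16n)$. Let $J\ge0$ be the least integer with $h_J\ge1/n$, and define

$$
\psi_2(x)\triangleq96n\sum_{j=0}^{J-1}\Gamma_{\eta_j}(x)+\Big(2+\frac{16}{h_J}\Big)\|x\|^2.
$$

Let $x$ and $z=x+te$ lie in $\mathbb B$, with $\|e\|=1$ and $0<t\le2$. We bound the right-hand side in Lemma 3.1. The range $s\ge2$ contributes at most $2t^2$. On $[t,2]$ we use

$$
h(s)\le\varepsilon+\sum_{j=0}^{J-1}h_j\mathbf 1\{h(s)>h_j\}+4s\,\mathbf 1\{4s>h_J\}.
$$

The first term contributes at most $\varepsilon/2$, and the last at most $16t^2/h_J$. If the $j$th term of the sum does not vanish identically, let $s_j\triangleq\inf\{s\in(0,2]\mid h(s)>h_j\}>0$. That term contributes at most

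$$
\tfrac12h_j\min(1,t^2/s_j^2)\le96n\,\Delta_{\eta_j}(z,x),
$$

by Lemma 3.3 with $d=se$ and $s\downarrow s_j$.

Adding these bounds shows that on $\mathbb B$, the function $\psi+\psi_2+\varepsilon/2$ lies above the tangent plane of $\psi+\psi_2$ at every $x\in\mathbb B$. The supremum $\psi_1$ of these tangent planes is convex and satisfies $\psi+\psi_2\le\psi_1\le\psi+\psi_2+\varepsilon/2$. Finally,

$$
\operatorname{Lip}(\psi_2)\le192nJ+4+32\min(n,1/\varepsilon)\le Cn\log\Big(1+\frac1{n\varepsilon}\Big).\qquad\square
$$

## 4. From martingales to recourse programs

We first construct a univariate function that accounts for the logarithm. We then use a matrix game to place copies of it on many segments at once, with a Lipschitz constant that does not depend on their number.

### 4.1. A univariate building block

The intervals of level $j$ of the ternary Cantor set are its $2^j$ closed construction intervals, of length $3^{-j}$. A *gap of level $j$* is the open middle third of an interval of level $j-1$. For $K\ge1$, let $S_K$ be the set of endpoints and midpoints of all gaps of level less than $2K$.

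**Lemma 4.1.** *There are functions $F:[0,1]\to[-1,1]$ and $u,v:[0,1]\to[0,12]$ such that:*

(a) *$F(t)-F(t')+(v(t)-u(t'))(t-t')\ge0$ for all $t,t'\in[0,1]$;*

(b) *if $\gamma_1,\gamma_2$ are convex on $[0,1]$ and $|F-\gamma_1+\gamma_2|\le36^{-K}/4$ on $S_K$, then the right derivative of $\gamma_2$ increases by at least $K/6$ over $(0,1)$.*

*Proof.* At a Cantor point $t=\sum_{j\ge1}2a_j3^{-j}$ with $a_j\in\{0,1\}$, put

$$
M(t)\triangleq\sum_ja_j2^{-j},\qquad P(t)\triangleq\sum_ja_j(-2)^{-j}.
$$

Extend both functions affinely across the gaps. The function $M$ is nondecreasing. On an interval of level $j$, it increases by $2^{-j}$, while $P$ oscillates by at most $2^{-j}$. On a gap of level $j$, the slope of $P$ is $\frac43(-\frac32)^j$. Set

$$
F(t)\triangleq\int_0^tP,\qquad u\triangleq10M+\tfrac12P+1,\qquad v\triangleq10M-\tfrac12P+1.
$$

(a) Let $t'<t$. Let $(t_1,t_2)$ be a gap of least level $i$ that meets $(t',t)$. Then $[t',t]$ lies in the interval of level $i-1$ containing this gap. Let $\hat P$ be the affine function that agrees with $P$ on the gap.

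Consider $s\in[t',t]$ with $s<t_1$, and let $j\ge i$ be the largest integer with $t_1-s\le3^{-j}$. Then $[s,t_1]$ lies in an interval of level $j$ and contains one of level $j+1$. Therefore

$$
|P(s)-\hat P(s)|\le2^{-j}+\tfrac43\big(\tfrac32\big)^i3^{-j}\le\tfrac73\,2^{-j}\le5\big(M(t)-M(t')\big).
$$

The case $s>t_2$ is symmetric. The trapezoid rule is exact for $\hat P$, so

$$
\big|F(t)-F(t')-\tfrac12(P(t)+P(t'))(t-t')\big|\le10\big(M(t)-M(t')\big)(t-t').
$$

This inequality is symmetric in $t$ and $t'$, and it implies (a).

(b) Take a gap of odd level $j<2K$. The second difference of $F$ at its endpoints and midpoint is $-6^{-j}/3$. The second difference of $\gamma_2$ is thus at least $6^{-j}/3-36^{-K}\ge6^{-j}/6$. Since the gap has length $3^{-j}$, the right derivative of $\gamma_2$ increases by at least $2^{-j}/3$ across it. There are $2^{j-1}$ such gaps for each of the $K$ odd levels. $\square$

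### 4.2. A matrix game

Let $g_0$ and $g_j$, with $j$ ranging over a finite set of positive integers, be $L$-Lipschitz polyhedral convex functions on $\mathbb R^n$. Put $s_j\triangleq g_j-g_0$ and fix $\mu\ge0$. We say that the index $j$ *has priority* at $x$ if

$$
s_i(x)\le\mu\ \text{ for all } i<j\qquad\text{and}\qquad s_i(x)\le-\mu-1\ \text{ for all } i>j.
$$

Write $L'\triangleq(12\mu+14)L$.

**Lemma 4.2.** *For each $K\ge1$ there is a program (2.1) with $Q=0$ such that $\bar\psi$ is finite and $L'$-Lipschitz in each argument on $\mathbb R^n\times\mathbb R^n$, and $\psi(x)=F(s_j(x))$ whenever $j$ has priority at $x$ and $s_j(x)\in S_K$.*

*Proof.* The pure strategies of both players are the pairs $\iota=(j,t)$ with $t\in S_K$. Let $\Lambda\triangleq12\mu+2$, $u_\iota\triangleq\Lambda+u(t)$, and $v_\iota\triangleq\Lambda+v(t)$. The functions

$$
U_\iota\triangleq u_\iota g_j+(\Lambda+12-u_\iota)g_0,\qquad V_\iota\triangleq v_\iota g_j+(\Lambda+12-v_\iota)g_0
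$$

are polyhedral, convex, and $L'$-Lipschitz. Let $\bar s_\iota(i)$ equal $\mu$, $t$, or $-\mu-1$ according as $i<j$, $i=j$, or $i>j$. For $\kappa=(i,t')$ put

$$
H_{\iota\kappa}\triangleq F(t)+v_\iota t-u_\kappa\bar s_\iota(i).
$$

With $p$ ranging over probability vectors, define

$$
\bar\psi(x,z)\triangleq\min_p\max_\kappa\sum_\iota p_\iota\big[H_{\iota\kappa}+U_\kappa(x)-V_\iota(z)\big].
$$

This function is $L'$-Lipschitz in each argument. Write $V_\iota(z)=\max\{w^\top z+\beta\mid(w,\beta)\in P_\iota\}$, where $P_\iota$ is a polytope on which $\|w\|\le L'$. Then $\bar\psi(x,z)$ is the value of the linear program

$$
\begin{aligned}
\underset{w,\beta,p,\theta}{\text{minimize}}\quad&\theta-\beta-z^\top w\\
\text{subject to}\quad&\theta\ge\textstyle\sum_\iota p_\iota H_{\iota\kappa}+U_\kappa(x)\ \text{ for all }\kappa,\\
&(w,\beta)\in\textstyle\sum_\iota p_\iota P_\iota,\quad p\ge0,\quad\sum_\iota p_\iota=1,
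\end{aligned}\tag{4.1}
$$

which has the form (2.1).

For $z=x$, the entry $(\iota,\kappa)$ of the game is $H_{\iota\kappa}+u_\kappa s_i(x)-v_\iota s_j(x)$. Say that $x$ has *type* $\iota=(j,t)$ if $j$ has priority at $x$ and $s_j(x)=t$. At such a point $s_i(x)\le\bar s_\iota(i)$ for all $i$, so every entry of row $\iota$ is at most $F(t)$.

At a point of type $\kappa=(i,t')$, the entry $(\iota,\kappa)$ exceeds $F(t')$ by at least

$$
F(t)-F(t')+v_\iota\big(t-\bar s_\kappa(j)\big)+u_\kappa\big(t'-\bar s_\iota(i)\big).
$$

If $i=j$, this is nonnegative by Lemma 4.1(a). If $i\ne j$, one of the two numbers $\bar s$ is $\mu$ and the other is $-\mu-1$. The expression is then at least $-2+\Lambda(\mu+1)-(\Lambda+12)\mu=0$.

Hence at a point of type $\iota$, the pair $(\iota,\iota)$ is a saddle point with value $F(t)$. $\square$

We call a segment $x+[-1,1]d$ a *crossing* if there are an index $j$ and an affine function $\sigma$, with $\sigma(0)\le0$ and $\sigma(1)\ge2$, for which the following holds: whenever $\sigma(\lambda)\in[0,1]$, the index $j$ has priority at $x+\lambda d$ and $s_j(x+\lambda d)=\sigma(\lambda)$.

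**Lemma 4.3.** *Consider a martingale in $R\mathbb B$ with finitely many steps $x\mapsto x\pm d$, where $d$ is determined by the past and the sign is fair. Suppose that the expected number of steps whose segment is a crossing is at least $E$. Then for each $K\ge1$ there is $\hat\psi\in\mathcal R_n$ such that*

$$
\operatorname{dc}_\varepsilon(\hat\psi)\ge\frac{EK}{24L'R}\quad\text{whenever}\quad\varepsilon\le\frac{36^{-K}}{4L'R}.
$$

*Proof.* Take $\psi$ from Lemma 4.2. Suppose that $\psi_1,\psi_2$ are convex and $|\psi-\psi_1+\psi_2|\le36^{-K}/4$ on $R\mathbb B$. Parameterize a crossing by the value of $\sigma$, and subtract from $\psi_2$ a supporting line at the midpoint of the segment. The result is nonnegative. By Lemma 4.1(b), its slope is at least $K/6$ on $[1,2]$. Hence

$$
\tfrac12\big[\psi_2(x+d)+\psi_2(x-d)\big]-\psi_2(x)\ge K/12.
$$

On all other steps the left-hand side is nonnegative. Summing and taking expectations gives $EK/12\le2R\operatorname{Lip}(\psi_2)$. Now set $\hat\psi(x)\triangleq\psi(Rx)/(L'R)$. $\square$

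### 4.3. An explicit example

**Example 4.4.** Let $g_0=0$, let $g_j(x)=x_j-3$ for $j=1,\dots,n$, and let $\mu=2$. Start at the origin, and at step $j$ move the $j$th coordinate to $\pm5$. Every step is a crossing. Lemma 4.3, with $L'=38$, $R=5\sqrt n$, and $E=n$, gives

$$
\operatorname{dc}_\varepsilon(\hat\psi)\ge\frac{K\sqrt n}{4560}\quad\text{for}\quad\varepsilon\le\frac{36^{-K}}{760\sqrt n}.
$$

For $K=1$ the game has $3n$ strategies, and all $U_\iota,V_\iota$ are affine. Thus an explicit linear program with $O(\varepsilon^{-2})$ variables and constraints already requires the order $1/\varepsilon$.

## 5. The lower bound

To match the upper bound, we must replace $\sqrt n$ by $n$ in Example 4.4.

**Proposition 5.1.** *There is an absolute constant $c_1\in(0,1)$ such that, for all integers $n,K\ge1$, some $\psi\in\mathcal R_n$ satisfies $\operatorname{dc}_\varepsilon(\psi)\ge c_1nK$ whenever $\varepsilon\le c_136^{-K}/n$.*

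Adding unused first-stage variables does not decrease $\operatorname{dc}_\varepsilon$, and Example 4.4 covers bounded $n$. It therefore suffices to find such a function in $\mathcal R_{2n}$ when $n=\delta^2k$. Here $\delta\ge20$ is an even integer, to be fixed as an absolute constant, and $k$ is a sufficiently large integer.

We need a martingale with of the order of $n^2$ crossings. Each $g_j$ will be built from a maximum of random linear functions. To preserve the priorities, we stop moving in the direction of any linear function that approaches its limit, as in the discrepancy walk of Lovett and Meka [11]. Older linear functions are controlled by multiplicative weights, a device used in discrepancy theory in [8].

### 5.1. The walk

The walk has $T\triangleq nk$ steps, grouped into rounds $0,\dots,n-1$. Step $t$ belongs to round $r(t)\triangleq\lfloor(t-1)/k\rfloor$. Fix $x_0\in\mathbb R^n$ with $\|x_0\|^2=n$, and let $x_t=x_{t-1}+\epsilon_td_t$ with independent fair signs $\epsilon_t$.

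Each $d_t$ will have norm $k^{-1/2}=\delta/\sqrt n$. It will be orthogonal to the starting point of its round and to the earlier steps of that round. Thus round $r$ starts at a point of norm $\sqrt{n+r}$.

Let $\tau\triangleq\sqrt n/20$, let $p_*$ be the probability that a standard normal variable exceeds $\tau$, and let $N\triangleq\lceil1/p_*\rceil$. For large $n$,

$$
NT^2\le e^{n/700}.\tag{5.1}
$$

A *label* is a step $j$ with $r(j)\ge n/2$. Each label $j$ receives an ordered list $\mathcal C_j$ of $N$ standard Gaussian vectors in $\mathbb R^n$, which we call *cuts*. All cuts and signs are independent. The *score* of a cut $a$ at $x$ is $a^\top x$. Put

$$
\ell_r\triangleq\tau\sqrt{n+r},\qquad\theta_{j,r}\triangleq\ell_{r(j)}+4\delta\,(r-r(j))_+ .
$$

Note that $1/60\le\ell_{r+1}-\ell_r\le1/40$.

Every cut is initially *hidden*. It may later be revealed, after which it is first *held* and then *retired*. A cut receives the weight $w_a=1$ when it retires, and all weights are halved at the start of each round. Step $t$, in round $r=r(t)$, proceeds as follows.

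- **(Test)** A hidden cut $a\in\mathcal C_j$ is revealed if
$$
a^\top x_{t-1}\ge\theta_{j,r}+\delta/10,\tag{5.2}
$$
or if
$$
j=t\quad\text{and}\quad a^\top x_{t-1}\ge\tau\|x_{t-1}\|.\tag{5.3}
$$
It is then held until the end of round $\max(r,r(j))$, when it retires. If some cuts of $\mathcal C_t$ are revealed at this step, the first of them is *selected*.

- **(Subspace)** Let $V_t$ be the orthogonal complement of the following vectors:
  1. the starting point and the earlier steps of the round;
  2. the held cuts, except the one selected at this step;
  3. the retired cuts with $w_a\ge1$;
  4. the sum $\sum w_aa$ over all retired cuts.

  If this complement has dimension less than $0.99n$, we declare an *overflow* and use only the vectors in item 1. In either case $\dim V_t\ge0.99n$.

- **(Move)** Choose $d_t\in V_t$ of norm $k^{-1/2}$, maximizing $a^\top d_t$ if a cut $a$ is selected. Any remaining freedom is resolved by a fixed measurable rule that depends only on $V_t$. Move to $x_t$, and multiply the weight of each retired cut $a$ by $1+\epsilon_ta^\top d_t/(3\delta)$.

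Hidden cuts have no influence on the walk. Hence, if a set of cuts is deleted, the walk is unchanged until the first step at which one of them would have been revealed. We call this the *deletion property*.

### 5.2. Some lemmas

Along any fixed admissible path, the scores of an independent standard Gaussian vector at the tests of round $r$ have the law of

$$
\sqrt{n+r}\,Z_0+k^{-1/2}(Z_1+\dots+Z_i),\qquad i=0,\dots,k-1,\tag{5.4}
$$

where the $Z_i$ are independent standard normal variables. Let $p'_{j,r}$ be the probability that this sequence meets (5.2) for the label $j$. Let $p_{j,r}$ be the probability that it meets (5.2) or (5.3). Neither depends on the path.

**Lemma 5.2.** *With $q=|r-r(j)|$,*

$$
Np'_{j,r}\le8e^{-\delta/300-q/1800},\qquad Np_{j,r}\le10e^{-q/1800}.
$$

*Moreover, the probability that specified distinct cuts, with labels $j_1,\dots,j_z$, are all revealed in round $r$ is at most $p_{j_1,r}\cdots p_{j_z,r}$.*

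*Proof.* The normal tail is log-concave. Thus $\mathbb P(Z_0\ge\tau+s)\le p_*e^{-\lambda s}$ for all real $s$, where $\lambda\in[\tau,\tau+1/\tau]$ is the hazard rate at $\tau$. For large $n$, we have $\beta\triangleq\lambda/\sqrt{n+r}\in[1/30,1]$.

Let $W\ge0$ be the maximum over $i$ of the second term in (5.4). It is dominated by the maximum of a Brownian motion on $[0,1]$, so $\mathbf Ee^{W}\le4$. Also $\theta_{j,r}-\ell_r\ge q/60$. Conditioning on $W$ gives

$$
p'_{j,r}\le p_*\,\mathbf Ee^{-\beta(\delta/10+q/60-W)}\le4p_*e^{-\delta/300-q/1800}.
$$

Test (5.3) adds at most $p_*$, and only when $q=0$. Since $Np_*\le2$, both bounds follow.

For the last assertion, condition on the signs and on all other cuts. Run the walk without the specified cuts until round $r$ begins, and then insert them as hidden cuts. By the deletion property, this modified walk agrees with the true one on the event in question.

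Let $e_0,e_1,\dots$ be the normalized starting point and normalized signed steps of round $r$. For a specified cut $a$, let $Z_i^a\triangleq a^\top e_i$ if $a$ is hidden when $e_i$ is chosen, and let $Z_i^a$ be a fresh standard normal variable otherwise. Each $e_i$ is orthogonal to its predecessors. It is determined by the cuts revealed so far and by the earlier variables $Z^a_{i'}$. By induction on $i$, conditionally on this information, the components of the hidden specified cuts orthogonal to $e_0,\dots,e_{i-1}$ are independent standard Gaussians. Hence all the $Z_i^a$ are independent standard normal variables.

A cut $a$ is revealed in round $r$ of the modified walk exactly when its own sequence (5.4) meets a test. These events are therefore independent, with the probabilities $p_{j,r}$. $\square$

Let $X_{r,r'}$ be the number of cuts that are revealed in round $r$ and whose labels lie in round $r'$.

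**Lemma 5.3.** *There is an absolute constant $C_0\ge1$, independent of $\delta$, such that the following statements all hold with probability tending to 1 as $k\to\infty$:*

(a) *every cut has norm at most $1.1\sqrt n$, and no cut is revealed at step 1;*

(b) *$|a^\top d_t|\le0.1\delta$ whenever $a$ is still hidden after the test of step $t$;*

(c) *$a^\top d_t\ge0.9\delta$ whenever $a$ is selected at step $t$;*

(d) *$X_{r,r'}\le C_0k/(1+|r-r'|)^3$ for all $r,r'$.*

*Proof.* By Gaussian concentration, a given cut violates the norm bound with probability at most $e^{-n/200}$. By Lemma 5.2, some cut is revealed in round 0 with probability at most $10Te^{-n/3600}$.

In (b), the vector $d_t$ coincides with the step of the walk with $a$ deleted, and that step is independent of $a$. So (b) fails for a given pair $(a,t)$ with probability at most $2e^{-n/200}$.

In (c), the subspace $V_t$ coincides with the one obtained by deleting $a$ and exempting no held cut at step $t$. The latter subspace is independent of $a$ and has dimension at least $0.99n$. For large $n$, the projection of $a$ onto it has norm less than $0.9\sqrt n$ with probability at most $e^{-n/250}$. A union bound using (5.1) now proves (a)–(c).

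For (d), let $q=|r-r'|$ and $z=\lceil C_0k/(1+q)^3\rceil$. Round $r'$ has at most $k$ labels. Summing the bound of Lemma 5.2 over all sets of $z$ cuts gives

$$
\mathbb P(X_{r,r'}\ge z)\le\frac{(10ke^{-q/1800})^z}{z!}\le\Big(\frac{10e(1+q)^3e^{-q/1800}}{C_0}\Big)^z\le e^{-z(1+q)/3600},
$$

provided that $C_0$ is a large enough absolute constant. We have $z(1+q)\ge\max\{1+q,\,k/(1+q)^2\}\ge k^{1/3}$. A union bound over the $n^2$ pairs $(r,r')$ completes the proof. $\square$

Let $\mathcal E$ be the event that (a)–(d) hold. We now fix $\delta$ so that

$$
\delta^2\ge800C_0\qquad\text{and}\qquad8e^{-\delta/300}\sum_{q\in\mathbb Z}e^{-|q|/1800}\le0.1.\tag{5.5}
$$

**Lemma 5.4.** *On $\mathcal E$, the following hold for every step $t$, with $r=r(t)$, every $x\in x_{t-1}+[-1,1]d_t$, and every cut $a\in\mathcal C_j$:*

(a) *$a^\top x\le\theta_{j,r}+1.3\delta$;*

(b) *$a^\top x\le\theta_{j,r}+0.2\delta$ if $j\ge t$ and $a$ is not selected at step $t$;*

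(c) *$a^\top x_{t-1}\le\theta_{j,r}+0.2\delta$ if $a$ is selected at step $t$.*

*Proof.* We first show that no overflow occurs. A cut held in round $r$ was either revealed in that round, or revealed earlier with a label in a round $r'\ge r$. By Lemma 5.3(d), the number of such cuts is at most

$$
C_0k\sum_{q\ge0}\frac{2+q}{(1+q)^3}\le3C_0k.
$$

This also bounds the number of cuts that retire at the end of a round.

Since $|a^\top d_t|/(3\delta)<1/2$, all weights are positive. A step without overflow preserves their sum, by item 4. Because of the halving, the sum is at most $3C_0k$ at each step up to and including a first overflow. At that step, items 1–4 would comprise at most $k+6C_0k+1\le8C_0k\le n/100$ vectors. So there is no overflow. By item 3, a step changes a weight only if that weight is less than 1. Hence all weights are at most $3/2$ after step $t$, for either value of $\epsilon_t$.

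Next consider the scores. A cut that remains hidden fails (5.2). By Lemma 5.3(b), its score is at most $\theta_{j,r}+0.2\delta$ on the whole segment. No cut is revealed at step 1, and $\theta_{j,r}$ is nondecreasing in $r$, so the same bound holds at the point where a cut is revealed. The score of a held cut is constant, except at the step where it is selected, when it changes by at most $1.1\delta$. A cut with $j\ge t$ has neither retired nor been selected before step $t$. This proves (b) and (c), and it proves (a) for cuts that have not retired.

Finally, suppose that $a$ retired at the end of round $r_0\ge r(j)$, and let $q=r-r_0\ge1$. Write $z_s\triangleq\epsilon_sa^\top d_s/(3\delta)$. The steps of a round are orthogonal, so Bessel's inequality bounds the sum of $z_s^2$ over one round by $1.21/9<0.14$. Let $I=3\delta\sum z_s$ be the increase of the score from retirement through step $t$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain

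$$
\log\tfrac32\ge\log w_a\ge\frac I{3\delta}-(0.14+\log2)\,q.
$$

Thus $I\le4\delta q=\theta_{j,r}-\theta_{j,r_0}$. This holds for either value of $\epsilon_t$, so (a) holds on the whole segment. $\square$

**Lemma 5.5.** *For each label $j$, a cut is selected at step $j$ with probability at least $1/2$.*

*Proof.* Consider the walk with $\mathcal C_j$ deleted, which is independent of $\mathcal C_j$. Along it, some cut of $\mathcal C_j$ meets (5.3) with probability $1-(1-p_*)^N\ge1-1/e$. By Lemma 5.2 and (5.5), the probability that some cut of $\mathcal C_j$ ever meets (5.2) is at most $0.1$. If the first event occurs and the second does not, the deletion property shows that the true walk selects a cut at step $j$. $\square$

### 5.3. Proof of Proposition 5.1

*Step 1.* We add a variable $\zeta\in\mathbb R^n$ that records the round. It starts at 0, and between rounds $r-1$ and $r$ its $r$th coordinate moves to $\pm1$ with a fresh fair sign. For fixed cuts, $(x,\zeta)$ is a martingale of the kind required in Lemma 4.3, and it stays in the ball of radius $R=2\sqrt n$. Define

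$$
g_0(x,\zeta)\triangleq4\delta\sum_{i=1}^n|\zeta_i|,\qquad
g_j(x,\zeta)\triangleq\max_{a\in\mathcal C_j}a^\top x-\ell_{r(j)}-0.8\delta+4\delta\sum_{i\le r(j)}|\zeta_i|.
$$

If all cuts have norm at most $1.1\sqrt n$, these functions are $5\delta\sqrt n$-Lipschitz. During round $r$,

$$
s_j=g_j-g_0=\max_{a\in\mathcal C_j}a^\top x-\theta_{j,r}-0.8\delta.
$$

*Step 2.* Take $\mu=\delta/2$. Suppose that $\mathcal E$ holds and that a cut $a$ is selected at step $t$. By Lemma 5.4, on the segment of this step we have $s_i\le\mu$ for $i<t$, and $s_i\le-0.6\delta\le-\mu-1$ for $i>t$. So $t$ has priority on the whole segment. Put

$$
\sigma(\lambda)\triangleq a^\top(x_{t-1}+\lambda d_t)-\ell_{r(t)}-0.8\delta.
$$

Lemma 5.4(c) gives $\sigma(0)<0$. Either test implies $a^\top x_{t-1}\ge\ell_{r(t)}$, so Lemma 5.3(c) gives $\sigma(1)\ge0.1\delta\ge2$. By Lemma 5.4(b), applied to the other cuts of $\mathcal C_t$, we have $s_t=\sigma$ wherever $\sigma\ge0$ on the segment. The segment is therefore a crossing.

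*Step 3.* There are $T/2$ labels. By Lemmas 5.3 and 5.5, the number of selections multiplied by $\mathbf 1_{\mathcal E}$ has expectation at least $T/5$ for large $k$. Fix a realization of the cuts for which its conditional expectation is at least $T/5$. This realization necessarily satisfies the norm bound. Lemma 4.3 applies in dimension $2n$ with

$$
E=\frac{n^2}{5\delta^2},\qquad L'R=10\delta(6\delta+14)\,n.
$$

Since $\delta$ is an absolute constant, the proposition follows. $\square$

### 5.4. Proof of the lower bound in Theorem 2.1

Let $\varepsilon\le\varepsilon_0\triangleq c_1/36$.

If $n\le\varepsilon_0/\varepsilon$, apply Proposition 5.1 with the largest $K\ge1$ such that $36^K\le c_1/(n\varepsilon)$. Then $\log(1+\frac1{n\varepsilon})$ is at most an absolute multiple of $K$, as required.

If $n>\varepsilon_0/\varepsilon$, apply the proposition with $K=1$ in dimension $\lfloor\varepsilon_0/\varepsilon\rfloor$, and add unused variables. This gives $\operatorname{dc}_\varepsilon(\psi)\ge c_1\varepsilon_0/(2\varepsilon)$, which suffices because $n\log(1+\frac1{n\varepsilon})\le1/\varepsilon$. $\square$

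## 6. Consequences for Tikhonov regularization

For $Q=0$, the regularized recourse function $\psi_\alpha$ of [10] is obtained by adding $\frac\alpha2\|y\|^2$ to the second-stage objective. It is decomposed there as $\psi_{\alpha,1}-\psi_{\alpha,2}$, with $\psi_{\alpha,2}(x)=\|f+Gx\|^2/(2\alpha)$. Both parts are shown to have Lipschitz constants $O(1/\alpha)$ in [10, Corollary 5.4 and (5.8)].

**Corollary 6.1.** *There is an absolute constant $c_2>0$ with the following property. For $0<\alpha\le\varepsilon_0$ and $n\ge1/\alpha$, there is a program (2.1) with $Q=0$ that satisfies (L) and for which:*

(a) *$0\le\psi_\alpha-\psi\le\alpha$ and $\operatorname{Lip}(\psi_{\alpha,2})=1/\alpha$ on $\mathbb B$;*

(b) *in every dc decomposition of $\psi_\alpha$, or of any other function within $\alpha$ of $\psi$ on $\mathbb B$, both convex parts have Lipschitz constants at least $c_2/\alpha-2$.*

*Proof.* Take the program constructed for Theorem 2.1 with $\varepsilon=\alpha$. Part (b) follows from (2.2) and the inequality $n\log(1+\frac1{n\alpha})\ge(\log2)/\alpha$.

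After the normalization in Lemma 4.3, the program has the form (4.1), and $\|w\|\le1$ at every feasible point. The optimal values of $(\beta,p,\theta)$ are bounded for $x\in\mathbb B$. Rescaling these variables leaves $\bar\psi$ unchanged and ensures that optimal solutions satisfy $\|y\|^2\le2$. Hence $0\le\psi_\alpha-\psi\le\alpha$. Moreover, $G^\top G=\mathbb I$ and $G^\top f=0$, so $\psi_{\alpha,2}(x)=(\|f\|^2+\|x\|^2)/(2\alpha)$. $\square$

Regarded as a problem with a single scenario, this program satisfies assumptions (A)–(C) and (E) of [10], under which the cited estimates are derived. Assumption (E) requires that $\lambda\ge0$ and $D^\top\lambda=0$ imply $A^\top\lambda=0$. It holds because the column of $D$ belonging to $\theta$ is nonnegative and is positive in every row that involves $x$.

## 7. Conclusions

Under the normalization (L), and for $\varepsilon$ below an absolute constant, the worst-case Lipschitz constant needed for a dc approximation of accuracy $\varepsilon$ is of order $n\log(1+\frac1{n\varepsilon})$. The order $1/\varepsilon$ obtained in [9, 10] is therefore optimal among bounds that do not depend on the dimension, and it can be improved exponentially in fixed dimension. These statements concern dc approximations only. They do not bound the sample or oracle complexity of arbitrary algorithms.

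Two questions remain open. The first is whether a dc approximation with logarithmic Lipschitz constants can be evaluated efficiently from the data of (2.1). The second is whether programs of size polynomial in $n$ and $1/\varepsilon$ attain the lower bound over the whole range of Theorem 2.1.

## References

[1] A. A. Ahmadi and G. Hall, *DC decomposition of nonconvex polynomials with algebraic techniques*, Math. Program., 169 (2018), pp. 69–94.

[2] S. Bubeck and R. Eldan, *The entropic barrier: a simple and optimal universal self-concordant barrier*, arXiv:1412.1587.

[3] M. Cepedello Boiso, *Approximation of Lipschitz functions by Δ-convex functions in Banach spaces*, Israel J. Math., 106 (1998), pp. 269–284.

[4] Y. Cui and J.-S. Pang, *Modern Nonconvex Nondifferentiable Optimization*, SIAM, 2021.

[5] G. Grelier and M. Raja, *On uniformly convex functions*, arXiv:2102.03086.

[6] N. Kalton, S. V. Konyagin, and L. Veselý, *Delta-semidefinite and delta-convex quadratic forms in Banach spaces*, Positivity, 12 (2008), pp. 221–240.

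[7] V. Krivchenko, A. Gasnikov, and D. Kovalev, *Convex-concave interpolation and application of PEP to bilinear-coupled saddle-point problem*, arXiv:2608.11412. (Gives general interpolation conditions for convex-concave functions, related to Lemma 4.2.)

[8] A. Levy, H. Ramadas, and T. Rothvoss, *Deterministic discrepancy minimization via the multiplicative weight update method*, in Integer Programming and Combinatorial Optimization, Springer, 2017, pp. 380–391.

[9] H. Li and Y. Cui, *A decomposition algorithm for two-stage stochastic programs with nonconvex recourse*, arXiv:2204.01269.

[10] J. Liu, Y. Cui, J.-S. Pang, and S. Sen, *Two-stage stochastic programming with linearly bi-parameterized quadratic recourse*, SIAM J. Optim., 30 (2020), https://doi.org/10.1137/19M1276819.

[11] S. Lovett and R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput., 44 (2015), pp. 1573–1582.

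[12] M. Nouiehed, J.-S. Pang, and M. Razaviyayn, *On the pervasiveness of difference-convexity in optimization and statistics*, Math. Program., 174 (2019), pp. 195–222.

[13] F. M. Pirani, *DC decompositions and cutting-plane approximation: geometry and complexity*, arXiv:2609.28319.

[14] R. T. Rockafellar, *Monotone operators associated with saddle-functions and minimax problems*, in Nonlinear Functional Analysis, Proc. Sympos. Pure Math. 18, Part 1, AMS, 1970, pp. 241–250.
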